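\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal D}
\newcommand{\Pu}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Consensus with lack of connection on random regular networks:\\ critical level of service and exact slowdown exponent for short windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moreau's condition gives exponential consensus as soon as each link of a connected network works for a fraction $\mu>0$ of every time window. We ask how large $\mu$ must be for consensus to remain fast in a large sparse network, when the two directions of a link may fail separately and no other connections occur.

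For random $k$-regular networks of $N$ agents, with $k\ge3$ fixed and windows short compared with the interaction time, the critical level is $1/(k-1)$. Above it, the rate of convergence is bounded below independently of $N$. For $\mu=(k-1)^{-a}$ with $a\ge1$, the worst-case consensus time is $N^{\min\{a-1,(a+1)/2\}+o(1)}$ as $N\to\infty$ and the window length tends to zero. No undirected network of maximum degree $k$ has a lower critical level, nor a smaller exponent when $a\le 2$. For general regular networks and short windows, we give a sufficient level in terms of the algebraic connectivity.
\end{abstract}

\section{Introduction and main results}

In a cooperative multi-agent system, each agent moves towards the agents it can hear. On a well-designed network this produces agreement among $N$ agents in a time of order $\log N$, with only a few links per agent. This article determines how much loss of communication such a network can bear before it becomes slow.

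A \emph{network} is a connected simple undirected graph $G$ on $\{1,\dots,N\}$. Each edge $i\sim j$ carries two arrows, $i\to j$ and $j\to i$. We study
\begin{equation}\label{sys}
\dot x_i(t)=\sum_{j\sim i}M_{ij}(t)\,(x_j(t)-x_i(t)),\qquad x_i\in\mathbb R^d,
\end{equation}
where the measurable functions $M_{ij}:[0,+\infty)\to[0,1]$ describe the lack of connection. We do not assume $M_{ij}=M_{ji}$. The diameter of a solution is $\D(t):=\max_{i,j}|x_i(t)-x_j(t)|$.

\begin{definition}[Level of service and consensus time]
Let $T>0$ and $\mu\in(0,1)$. The functions $M_{ij}$ are \emph{$(T,\mu)$-admissible} if
\[
\frac1T\int_t^{t+T}M_{ij}(s)\,ds\ge\mu\qquad\text{for all $t\ge0$ and all arrows $i\to j$.}
\]
We call $T$ the \emph{window} and $\mu$ the \emph{level of service}. The \emph{consensus time} $\tau(G,T,\mu)$ is the least $t$ such that $\D(t)\le\frac12\D(0)$ for all admissible functions and all initial data.
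\end{definition}

Moreau's theorem \cite{Mo} gives exponential consensus for all $T$ and $\mu$. Ancona, Bentaibi and Rossi \cite{ABR} made it quantitative, with a rate that is exponentially small in the length $d^*$ of the graph, that is, the largest distance to a chosen root. They concluded by asking for the minimum level of service for consensus, and for rates in terms of the algebraic connectivity.

On a network of bounded degree, $d^*$ is at least of order $\log N$. Hence a bound that is exponential in $d^*$ cannot show that consensus stays fast. We therefore consider the large-network form of their question: for which $\mu$ is $\tau$ still logarithmic in $N$, and how large is it otherwise?

We first answer for a uniformly random $k$-regular graph. ``With high probability'' means with probability tending to $1$ as $N\to\infty$, with $kN$ even. The failures may depend on the graph.

\begin{theorem}[Main result: random regular networks]\label{t1}
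Fix $k\ge3$ and $\mu=(k-1)^{-a}$ with $a>0$. Let $G$ be a random $k$-regular graph on $N$ nodes.
\begin{enumerate}
\item[(i)] Let $a<1$, that is, $\mu>\frac1{k-1}$. There are $T_0,\gamma,c,C>0$, depending only on $k,\mu$, such that with high probability the following holds. For all $T\le T_0$ and all $(T,\mu)$-admissible functions,
\begin{equation}\label{fast}
\D(t)\le CNe^{-\gamma t}\,\D(0)\qquad\text{for all }t\ge0,
\end{equation}
and $c\log N\le\tau(G,T,\mu)\le C\log N$.
\item[(ii)] Let $a\ge1$ and
\[
\theta:=\min\Big\{a-1,\ \frac{a+1}2\Big\}.
\]
For each $\varepsilon>0$ there is $T_0=T_0(k,\mu,\varepsilon)>0$ such that, with high probability,
\[
N^{\theta-\varepsilon}\le\tau(G,T,\mu)\le N^{\theta+\varepsilon}\qquad\text{for all }T\le T_0.
\]
The lower bound holds for all $T>0$.
\end{enumerate}
\end{theorem}

There are thus two transitions. Consensus becomes polynomially slow below $\mu=(k-1)^{-1}$, and the mechanism of the slowdown changes at $\mu=(k-1)^{-3}$. Since $d^*=(1+o(1))\log_{k-1}N$ on these graphs, we have $N^{(a+1)/2}=((k-1)/\mu)^{(1/2+o(1))d^*}$. So the estimate along shortest paths gives the true exponent exactly when $\mu\le(k-1)^{-3}$.

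The second result is deterministic. We call $G$ \emph{$(\rho,\delta)$-sparse} if each set $S$ of at most $\delta N$ nodes contains at most $\rho|S|$ edges. The \emph{algebraic connectivity} is the second smallest eigenvalue of the Laplacian of $G$.

\begin{theorem}[Main result: general networks]\label{t2}
Let $k\ge3$.
\begin{enumerate}
\item[(i)] Let $G$ be $k$-regular and $(\rho,\delta)$-sparse, with $0<\rho<k/2$ and algebraic connectivity at least $\lambda\in(0,k)$. If $\mu>\rho/(k-\rho)$, then \eqref{fast} holds for $T\le T_0$, where $T_0,\gamma,C>0$ depend only on $k,\rho,\delta,\lambda,\mu$. If
\[
\mu>\frac{k-\lambda}{k+\lambda},
\]
the same holds without the sparsity assumption, with constants depending only on $k,\lambda,\mu$.
\item[(ii)] Let $\mu=(k-1)^{-a}$ with $a>1$. There is $c=c(k,\mu)>0$ such that every network with $N\ge2$ nodes and maximum degree at most $k$ satisfies, for all $T>0$,
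\[
\tau(G,T,\mu)\ge c\,N^{\min\{a-1,\,a/2\}}/\log N.
\]
\end{enumerate}
\end{theorem}

Hence no choice of network lowers the critical level $1/(k-1)$, and random networks have the best possible exponent for $1\le a\le2$.

\begin{remark}[Short windows]
In \cite{ABR} the right-hand side of \eqref{sys} is divided by $N$. A window $T$ there is a window $T/N$ here. In that normalization our results therefore apply to every fixed $T$, with all times multiplied by $N$. In the normalization \eqref{sys}, some restriction on $T$ is necessary: see Proposition \ref{long}.
\end{remark}

Section \ref{s2} contains preliminaries on cooperative systems and random graphs. Both theorems are proved in Section \ref{s3}. Section \ref{s4} treats long windows, nonlinear interactions and flocking. Examples and earlier work are discussed in Section \ref{s5}, and open questions in Section \ref{s6}.

\section{Cooperative systems on sparse networks}\label{s2}

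Throughout, $b:=k-1$ and $L:=\log_bN$. Constants $c,C>0$ may change from line to line, and they do not depend on $N$ or $T$. If the degrees are at most $k$, a ball of radius $s$ has at most $3b^s$ nodes. In particular, there are two nodes at distance greater than $L-2$.

\subsection{Transition matrices}

Write \eqref{sys} as $\dot x=Q(t)x$, and let $x(t)=P(t,s)x(s)$. The \emph{transition matrix} $P=P(t,s)$ is stochastic. Its $i$-th row is the law at time $t-s$ of the walk that starts at $i$ and, at time $u$, crosses $j\to l$ at rate $M_{jl}(t-u)$. We let matrices act on row vectors. The standard coupling inequality reads
\begin{equation}\label{overlap}
|x_i(t)-x_j(t)|\le\tfrac12\|(e_i-e_j)P\|_1\,\D(s)=\Big(1-\sum_l\min\{P_{il},P_{jl}\}\Big)\D(s).
\end{equation}
We call the last sum the \emph{overlap} of the two rows. If all overlaps of $P(t,0)$ are at least $\omega$ for all admissible functions, then $\tau\le t\lceil1/\omega\rceil$.

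In the rest of this subsection, $G$ is $k$-regular and $T\le1/(4k)$. An \emph{Euler matrix of level $\mu$} is a stochastic matrix $I+TQ$ such that $Q_{ij}\in[\mu,1]$ for $i\sim j$, and the other off-diagonal entries vanish.

\begin{lemma}\label{window}
Let $P$ be the transition matrix of an interval of length $T$, and let $\bar Q$ be the average of $Q(t)$ on it. Then $P-(I+T\bar Q)$ has norm at most $4k^2T^2$ on each $\ell^q$, $q\ge1$. Moreover, entrywise,
\[
P\ge(1-2k^2T^2)(I+Te^{-kT}\bar Q).
\]
\end{lemma}
\begin{proof}
The absolute row and column sums of $Q(t)$ are at most $2k$, hence so is its $\ell^q$ norm. The Peano--Baker series gives the bound $e^{2kT}-1-2kT\le4k^2T^2$.

Trajectories with exactly one jump give $P_{ij}\ge Te^{-kT}\bar Q_{ij}$ for $i\ne j$. With $s=-T\bar Q_{ii}\le kT$, those with no jump give $P_{ii}\ge1-s\ge1-e^{-kT}s-k^2T^2$. We conclude since $1-e^{-kT}s\ge\frac12$.
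\end{proof}

\begin{lemma}\label{spread}
Let $G$ have algebraic connectivity at least $\lambda>0$. There is $C=C(k,\lambda,\mu)$ with the following property. Let $0<\eta\le\frac12$, and let $\pi\ge0$ have at least $\eta N$ entries $\ge\xi$. If $P$ is a transition matrix of duration $t\ge C\log(1/\eta)$, then $\pi P$ has at least $3N/4$ entries $\ge e^{-Ct}\xi$.
\end{lemma}
\begin{proof}
On an interval of length $2$, each $M_{ij}$ has integral at least $\mu$. The transition matrix is then at least $\mu e^{-2k}$ on the diagonal and on all arrows. A set $S$ has at least $\lambda|S|(1-|S|/N)$ boundary edges. If $|S|\le3N/4$, it thus has at least $\lambda|S|/(4k)$ outside neighbours. Iteration gives the claim.
\end{proof}

\begin{lemma}\label{bd}
Fix $0<\alpha<\beta\le k$. Let $H_0,H_1,\dots$ be a process on $\{0,1,\dots\}$ with increments in $\{-1,0,1\}$ and $H_0\le n$, where $n\ge1$. Given the past, suppose that from a positive state it goes down with probability at least $T\alpha$ and up with probability at most $T\beta$, and that it leaves $0$ with probability at most $Tk$. Then there is $s\le Cn/T$, depending only on $\alpha,\beta,k,T,n$, such that
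\[
\mathbb P(H_s=0)\ge cn^{-1}(\alpha/\beta)^n.
\]
\end{lemma}
\begin{proof}
By monotone coupling we may assume that $H_0=n$ and that the three bounds are equalities. Reversibility gives $\mathbb P_n(H_s=0)=\frac\beta k(\alpha/\beta)^n\,\mathbb P_0(H_s=n)$. From $0$, the chain reaches $n$ in at most $n/(T(\beta-\alpha))$ steps on average. It then stays there for $1/T$ steps with probability at least $c$. So it spends at least $c/T$ of its first $Cn/T$ steps at $n$ on average, and $\mathbb P_0(H_s=n)\ge c/n$ for one of these steps.
\end{proof}

\subsection{Random regular graphs}

A walk is \emph{non-backtracking} (NB) if it never immediately reverses a step. The NB random walk is a Markov chain on the $kN$ arrows, and its transition matrix is doubly stochastic. Let $W_s$ be the largest number of NB walks of length at most $s$ between two given nodes. Fixing the first steps shows that $W_{s+t}\le Cb^tW_s$.

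\begin{proposition}\label{random}
Fix $k\ge3$ and $\rho>1$. There are $\lambda,\delta>0$ such that, with high probability, a random $k$-regular graph has the following properties.
\begin{enumerate}
\item[(R1)] It is $(\rho,\delta)$-sparse, and its algebraic connectivity is at least $\lambda$.
\item[(R2)] Its diameter is $(1+o(1))L$.
\item[(R3)] For $n\ge\ell:=\lceil\log^3N\rceil$, all $n$-step transition probabilities of the NB random walk lie in $[\frac1{2kN},\frac3{2kN}]$.
\item[(R4)] $W_L\le N^{o(1)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (R1) see \cite[Section 4.6]{HLW} and \cite{Fr}, and for (R2) see \cite{BF}. By \cite{LuS}, the NB random walk has worst-case total variation mixing time $O(\log N)$. Submultiplicativity then gives (R3).

For (R4) we may use the configuration model, which is simple with probability bounded below. Consider a connected graph with $v$ nodes of degrees $d_i$, with $e=O(L)$ edges and with fixed cycle rank $p=e-v+1$. Its expected number of copies is at most
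\[
(1+o(1))N^v(kN)^{-e}\prod_ikb^{d_i-1}=O(N^{1-p}b^e).
\]
There are $L^{O(1)}$ such graphs with at most two leaves, since they are subdivisions of boundedly many multigraphs.

Now trace, one after another, the NB walks of length at most $s$ between two nodes. Each walk after the first that uses a new edge increases the cycle rank of the traced graph. If we stop when the rank reaches $p$, we obtain a graph with at most two leaves and at most $(p+1)s$ edges. The probability that this happens for some pair of nodes is at most $L^{O(1)}N^{1-p}b^{(p+1)s}$. This tends to $0$ for $(s,p)=(L/4,2)$, and for $(s,p)=((1-\varepsilon)L,\lceil3/\varepsilon\rceil)$.

By the first case, the NB walks of length at most $L/4$ between two nodes lie in a graph with at most one cycle, so $W_{L/4}=O(L)$. By the second, those of length at most $(1-\varepsilon)L$ together visit $O(L)$ nodes. Cutting them into five pieces gives $W_{(1-\varepsilon)L}\le L^{O(1)}$. Hence $W_L\le N^{\varepsilon+o(1)}$ for every fixed $\varepsilon>0$.
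\end{proof}

\section{Proof of main results}\label{s3}

The upper bounds rest on an inequality that compares the spreading of a row of $P$ with a birth--death chain. We prove it in Section \ref{s31} and apply it in Sections \ref{s32} and \ref{s33}. For the lower bounds, Section \ref{s34} introduces barrier functions, and Section \ref{s35} builds the sets on which they live. Section \ref{s36} completes the proofs.

\subsection{A comparison inequality}\label{s31}

For a vector $\pi\ge0$ and $\xi>0$, let $m_\pi(\xi):=\sum_i\min\{\pi_i,\xi\}$.

\begin{proposition}\label{comp}
Let $G$ be $k$-regular and $(\rho,\delta)$-sparse, with $\rho<k/2$, and let $T\le1/(4k)$. Let $\pi'=\pi(I+TQ)$ for an Euler matrix of level $\mu$. If at most $\delta N$ entries of $\pi$ exceed $\mu\xi$, then
\begin{equation}\label{key}
m_{\pi'}(\xi)\ge m_\pi(\xi)+T\Big[(k-\rho)\mu\big(m_\pi(\xi/\mu)-m_\pi(\xi)\big)-\rho\big(m_\pi(\xi)-m_\pi(\mu\xi)\big)\Big].
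\end{equation}
For any other $\xi$, it holds after subtracting $2kT\|\pi\|_1$ from the right-hand side.
\end{proposition}
\begin{proof}
Let $S=\{i:\pi'_i>\xi\}$. Define $\tilde\pi_i=\max\{\pi_i,\xi\}$ on $S$ and $\tilde\pi_i=\min\{\pi_i,\xi\}$ elsewhere, and put $\Delta=\|\pi-\tilde\pi\|_1$. Then $\xi|S|+\sum_{j\notin S}\pi_j=m_\pi(\xi)+\Delta$, so
\begin{equation}\label{flux}
m_{\pi'}(\xi)=\xi|S|+\sum_{j\notin S}\pi_j'\ge m_\pi(\xi)+\Delta+T\sum_{i\in S,\ j\notin S,\ i\sim j}(\mu\pi_i-\pi_j).
\end{equation}

Let $g(s)=\min\{s,\xi\}-\min\{s,\mu\xi\}$, a nondecreasing $1$-Lipschitz function. For an edge $e$, let $h_e\ge l_e$ be the values of $\pi$ at its ends, and let $\tilde h_e\ge\tilde l_e$ be those of $\tilde\pi$. We claim that
\[
\sum_{i\in S,\ j\notin S,\ i\sim j}(\mu\tilde\pi_i-\tilde\pi_j)\ge\sum_e\big(g(\mu\tilde h_e)-g(\tilde l_e)\big).
\]
If $e$ leaves $S$, then $\tilde h_e\ge\xi\ge\tilde l_e$, so $g(\mu\tilde h_e)\le\mu\tilde h_e-\mu\xi$ and $g(\tilde l_e)\ge\tilde l_e-\mu\xi$. If $e$ lies inside $S$, then $g(\tilde l_e)=\max g$. If $e$ lies outside $S$, then $g(\mu\tilde h_e)=0$. This proves the claim.

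Replacing $\tilde\pi$ by $\pi$ changes each side by at most $k\Delta$. Since $2kT\le1$, the term $\Delta$ in \eqref{flux} absorbs the error:
\begin{equation}\label{edges}
m_{\pi'}(\xi)\ge m_\pi(\xi)+T\sum_e\big(g(\mu h_e)-g(l_e)\big).
\end{equation}
Apply sparsity to the sets $\{i:g(\pi_i)>s\}$ and integrate over $s>0$. This gives $\sum_eg(l_e)\le\rho\sum_ig(\pi_i)$. The same argument for $\mu\pi$ gives
\[
\sum_eg(\mu h_e)=k\sum_ig(\mu\pi_i)-\sum_eg(\mu l_e)\ge(k-\rho)\sum_ig(\mu\pi_i).
\]
Finally, $\sum_ig(\pi_i)=m_\pi(\xi)-m_\pi(\mu\xi)$ and $\sum_ig(\mu\pi_i)=\mu(m_\pi(\xi/\mu)-m_\pi(\xi))$. This proves \eqref{key}. The last assertion follows from \eqref{edges} and $0\le g(s)\le s$.
\end{proof}

\subsection{Above the critical level}\label{s32}

\begin{proof}[Proof of Theorem \ref{t2}(i)]
Choose $q>1$ with $(k-\rho)\mu^q>\rho$, and put $\|\pi\|:=N^{1-1/q}\|\pi\|_q\ge\|\pi\|_1$. For $\pi\ge0$,
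\[
\|\pi\|_q^q=q(q-1)\int_0^\infty\big(\|\pi\|_1-m_\pi(\xi)\big)\xi^{q-2}\,d\xi.
\]
The hypothesis of \eqref{key} holds for all $\xi\ge\|\pi\|_1/(\mu\delta N)$. Integrating Proposition \ref{comp} therefore gives
\[
\|\pi'\|^q\le\Big[1-T(\mu^{1-q}-1)\big((k-\rho)\mu^q-\rho\big)\Big]\|\pi\|^q+CT\|\pi\|_1^q.
\]
By Lemma \ref{window}, passing from the Euler matrix to the transition matrix adds at most $CT^2\|\pi\|^q$. For small $T$, the factor in front of $\|\pi\|^q$ remains at most $1-cT$. We iterate and use $|\nu P|\le|\nu|P$. For each real vector $\nu$ and each transition matrix of duration $t\in T\mathbb N$, we obtain
\begin{equation}\label{LY}
\|\nu P\|\le e^{-ct}\|\nu\|+C_1\|\nu\|_1.
\end{equation}

Let $\nu\ne0$ have zero sum, and suppose first that $\|\nu\|\le4C_1\|\nu\|_1$. The entries of $\nu_+$ that are at least $\|\nu\|_1/(4N)$ have total mass at least $\|\nu\|_1/4$. By H\"older's inequality, there are at least $(16C_1)^{-q/(q-1)}N$ of them. The same holds for $\nu_-$.

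Fix a duration $t_1\in T\mathbb N$, bounded independently of $N$ and $T$, for which $e^{-ct_1}\le\frac12$ and Lemma \ref{spread} applies to these entries. Then $\nu_+P$ and $\nu_-P$ are both at least $c_1\|\nu\|_1/N$ on a common set of $N/2$ nodes. Thus
\[
\|\nu P\|_1\le(1-c_1)\|\nu\|_1,\qquad\|\nu P\|\le\tfrac12\|\nu\|+C_1\|\nu\|_1.
\]
If instead $\|\nu\|>4C_1\|\nu\|_1$, then $\|\nu P\|_1\le\|\nu\|_1$ and, by \eqref{LY}, $\|\nu P\|\le\frac34\|\nu\|$.

In both cases the norm $\|\nu\|_1+\frac{c_1}{2C_1}\|\nu\|$ contracts by a fixed factor in time $t_1$. For $\nu=e_i-e_j$ this norm is at most $CN$, so \eqref{overlap} gives \eqref{fast}.

For the last assertion, the boundary estimate in Lemma \ref{spread} shows that $G$ is $(\rho,\delta)$-sparse with $\rho=\frac12(k-\lambda(1-\delta))$. As $\delta\to0$, the ratio $\rho/(k-\rho)$ tends to $(k-\lambda)/(k+\lambda)$.
\end{proof}

\subsection{Upper bounds below the critical level}\label{s33}

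\begin{proposition}\label{upper}
The upper bound in Theorem \ref{t1}(ii) holds.
\end{proposition}
\begin{proof}
Fix $\mu'<\mu$ and $\rho\in(1,k/2)$, and assume (R1) and (R2). Let $T\le1/(4k)$ satisfy $e^{-kT}\mu\ge\mu'$. By Lemma \ref{window}, a transition matrix of duration $sT\le C\log N$ dominates $N^{-CT}$ times a product of $s$ Euler matrices of level $\mu'$. We bound the overlaps in two ways.

\emph{Shortest paths.} Any two nodes lie within distance $n=(\frac12+o(1))L$ of a common node $v$. For the chain defined by the Euler matrices, the distance to $v$ satisfies Lemma \ref{bd} with $\alpha=\mu'$ and $\beta=b$. At a common time $O(\log N)$, all overlaps are therefore at least
\begin{equation}\label{o1}
N^{-CT-o(1)}(\mu'/b)^{L/2}.
\end{equation}

\emph{Spreading.} Put $B=(k-\rho)/\rho>1$, $\alpha=(k-\rho)\mu'<\rho$ and $\zeta=\alpha/\rho=B\mu'$. Let $n$ be the largest integer with $B^n\le\delta\mu'N/2$. Let $H$ be the chain on $\{0,\dots,n\}$ that starts at $n$, and goes down with probability $T\alpha$ and up with probability $T\rho$ whenever possible. The numbers $y_j(s)=\mathbb P(H_s\le n-j)$ satisfy $y_0=1$, $y_{n+1}=0$ and
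\[
y_j(s+1)=y_j(s)+T\big[\alpha(y_{j-1}(s)-y_j(s))-\rho(y_j(s)-y_{j+1}(s))\big],\qquad1\le j\le n.
\]
This recursion is monotone and is solved by $\zeta^j$, so $y_j\le\zeta^j$.

Let $\pi(s)$ be a fixed row of the product of the first $s$ Euler matrices. We claim that $m_{\pi(s)}(\mu'^j)\ge y_j(s)$ for $0\le j\le n+1$. This is clear for $s=0$, for $j=0$ and for $j=n+1$. For the other $j$, the induction step is \eqref{key} when at most $\delta N$ entries of $\pi(s)$ exceed $\mu'^{j+1}$. Otherwise, since Euler matrices have diagonal at least $\frac12$,
\[
m_{\pi(s+1)}(\mu'^j)\ge\tfrac12\delta N\mu'^{j+1}\ge\zeta^j\ge y_j(s+1).
\]
This proves the claim.

Put $\xi=\mu'^n$, so that $\zeta^n\ge cN\xi$. Lemma \ref{bd} gives one $s\le CL/T$ for which every row satisfies $m_{\pi(s)}(\xi)\ge cN\xi/L$. Each row then has at least $cN/L$ entries $\ge c\xi/L$. Apply Lemma \ref{spread} for a further time $O(\log L)$. All overlaps of the resulting transition matrix are at least
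\begin{equation}\label{o2}
N^{1-CT-o(1)}\xi\ge N^{1-\log(1/\mu')/\log B-CT-o(1)}.
\end{equation}

Now take $\mu'$ close to $\mu$ and $\rho$ close to $1$, and then $T_0$ small. The bounds \eqref{o1} and \eqref{o2} exceed $N^{-(a+1)/2-\varepsilon/2}$ and $N^{1-a-\varepsilon/2}$ respectively. We conclude by \eqref{overlap}.
\end{proof}

\subsection{Barrier functions}\label{s34}

From now on in this section, $\mu=b^{-a}$ with $a>1$. We use the discrete analogue of Pucci's minimal operator,
\[
\Pu u(i):=\min_{M_{ij}\in[\mu,1]}\sum_{j\sim i}M_{ij}\big(u(j)-u(i)\big)=\sum_{j\sim i}\Big[\mu\big(u(j)-u(i)\big)_+-\big(u(i)-u(j)\big)_+\Big].
\]
Let $A$ be a set of nodes with a centre $o\in A$. A \emph{barrier} for $A$ is a function $u_A$ with values in $[0,1]$ such that
\[
u_A(o)=0,\qquad u_A=1\text{ outside }A,\qquad\Pu u_A=0\text{ on }A\setminus\{o\}.
\]
One exists by Brouwer's theorem, applied to $u\mapsto u+\Pu u/k$ on the free coordinates. Its \emph{leak} is $\kappa_A:=\Pu u_A(o)=\mu\sum_{j\sim o}u_A(j)$. Note that $\Pu u_A\ge0$ on all of $A$.

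\begin{lemma}\label{trap}
If $A$ and $B$ are disjoint, with centres $o$ and $o'$, then $\tau(G,T,\mu)\ge1/(2\kappa_A+2\kappa_B)$ for all $T$.
\end{lemma}
\begin{proof}
Choose constant weights that attain the minimum in $\Pu u_A(i)$ for $i\in A$ and in $\Pu u_B(i)$ for $i\in B$. Set the other weights to $1$. The function $f=1-u_A$ satisfies $0\le f\le\mathbf 1_A$ and $Qf\ge-\kappa_Af$. Hence $(e^{tQ}\mathbf 1_A)(o)\ge e^{-\kappa_At}$, and likewise for $B$. The solution with $x(0)=\mathbf 1_A$ thus has $x_o(t)-x_{o'}(t)\ge1-(\kappa_A+\kappa_B)t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(ii)]
Since $\D(t)\ge e^{-2kt}\D(0)$, we may assume that $N$ is large. At least half of the pairs $(o,o')$ have $\dist(o,o')>L-3$. For such a pair, let $A$ consist of the nodes strictly closer to $o$, and $B$ of those strictly closer to $o'$.

Write $d_i=\dist(i,o)$. Put $M_{ij}=1$ if $d_j<d_i$ and $M_{ij}=\mu$ otherwise. Then $\mu^{d_i}M_{ij}=\mu^{d_j}M_{ji}$, so the edges inside $A$ cancel in
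\[
\kappa_A=\sum_{i\in A}\mu^{d_i}\Pu u_A(i)\le\sum_{i\in A}\sum_{j\sim i}\mu^{d_i}M_{ij}\big(u_A(j)-u_A(i)\big)\le k\sum_{i\in\partial A}\mu^{d_i}.
\]
Here $\partial A$ is the set of nodes of $A$ with a neighbour outside $A$. Such a node has $\dist(i,o')\le d_i+2$, and hence $d_i>(L-5)/2$. The average of $\kappa_A+\kappa_B$ over the pairs is therefore at most
\[
\frac CN\sum_{s>(L-5)/2}b^{-as}\min\{b^s,N\}^2\le CL\max\{N^{1-a},N^{-a/2}\}.
\]
We conclude by Lemma \ref{trap}.
\end{proof}

\subsection{Sets with optimal leak}\label{s35}

For $a>2$ the last bound is not sharp on random graphs, because the walk leaks along the few short paths from $o$ to $o'$. We shall divert it from these paths into side branches, and return it to $o$ along long random paths. This must be done without bringing the two sets too close.

We assume (R3) and (R4), and write $X\lesssim Y$ for $X\le N^{o(1)}Y$, uniformly in all nodes and indices. In particular $\ell\lesssim1$. Fix $\varepsilon\in(0,\frac1{10})$ and put
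\[
r=2\lfloor\varepsilon L/2\rfloor,\qquad\sigma=\lfloor\varepsilon r\rfloor.
\]

An \emph{entrance walk} to a set $S$ is an NB walk whose last node, and no other, lies in $S$. Let $n_s(S)$ be the largest number of entrance walks of length at most $s$ with a given starting node. As before, $n_{s+t}(S)\le Cb^tn_s(S)$. We say that a nonempty set $S$ has \emph{width} $h\in[0,L]$ if
\[
|S|\lesssim b^h\qquad\text{and}\qquad n_{L-h}(S)\lesssim1.
\]
It then has every larger width too. A single node has width $0$ by (R4). A union of $O(L)$ sets of width $h$ has width $h$.

We call $S'\supseteq S$ a \emph{$t$-thickening} of $S$ if each of its nodes is joined to $S$ by a path in $S'$ of length at most $t$. Appending a shortest such path maps the entrance walks to $S'$ injectively into the entrance walks to $S$. So a $t$-thickening increases the width by at most $t$.

Given a set $Z$, we call an arrow $e$ \emph{free} if no NB continuation of $e$ by at most $2r$ steps ends in $Z$. A \emph{return path} for $e$ is an NB continuation $w_0,\dots,w_{2\ell}$, where $w_0$ is the head of $e$ and $w_{2\ell}=o$. It is \emph{safe} if $\dist(w_t,Z)>r$ for all $t>r$.

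\begin{lemma}[Return paths]\label{return}
Let $Z$ have width $L-3r$, with $\dist(o,Z)>2r$. Let $S$ have width $h$, and let $E$ be a set of free arrows with heads in $S$. One can choose a safe return path for each $e\in E$ so that the union of $S$ and these paths has width $h$.
\end{lemma}
\begin{proof}
Choose each return path independently and uniformly. By (R3), its first half has density at most $3$ with respect to the NB random walk continuing $e$. Its reversed second half has density at most $3$ with respect to the NB random walk from $o$.

\emph{Safety.} Suppose that $\dist(w_t,Z)\le r$ for some $r<t\le\ell$. Append a shortest path to $Z$ to $w_0,\dots,w_t$, erase the backtracking, and stop at the first visit to $Z$. This gives an entrance walk to $Z$ that continues $e$. Its length $s$ satisfies $2r<s\le\ell+r$, because $e$ is free, and its first $s-r$ steps follow the return path. The probability of this event is at most
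\[
3\sum_{2r<s\le\ell+r}n_s(Z)\,b^{r-s}\lesssim b^{-r}.
\]
The same argument from $o$ applies to the second half. We may therefore condition each path to be safe. The paths stay independent, and both densities are at most $4$.

The union has $\lesssim b^h$ nodes, as $|E|\le k|S|$. It remains to count the entrance walks of length at most $s:=L-h$ from a given node $v$.

\emph{First halves.} Let $S_1$ be the union of $S$ and the first halves. An entrance walk to $S_1$ either ends in $S$, or extends to an entrance walk to $S$ by following a first half backwards for $1\le t\le\ell$ steps. Let $X_e$ count the NB walks from $v$ of length at most $s$ that admit such an extension along the path of $e$. The $X_e$ are independent and bounded by $K:=(\ell+1)W_L\lesssim1$.

The NB random walk is doubly stochastic, and the starting arrows are distinct. Hence a given NB walk of length $t$ is traversed by at most $4\ell b^{1-t}$ first halves on average. Therefore
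\[
\sum_e\mathbb EX_e\le\sum_{t=1}^{\ell}4\ell b^{1-t}\,n_{s+t}(S)\lesssim1.
\]

\emph{Second halves.} Let $S_2$ be their union. An entrance walk to $S_2$ extends, by the last $t\le\ell$ steps of a return path, to an NB walk from $v$ to $o$, and it is determined by this extension. At most $W_L$ entrance walks have an extension with $t\le h$. Let $X_e'\le K$ count the NB walks from $v$ of length at most $s$ that have an NB extension by the last $t$ steps of the path of $e$, for some $h<t\le\ell$. Then
\[
\sum_e\mathbb EX_e'\le\sum_{h<t\le\ell}4|E|\,b^{-t}\,W_{s+t}\lesssim1.
\]

Let $X$ be either $\sum_eX_e$ or $\sum_eX_e'$. Independence gives $\mathbb Ee^{X/K}\le e^{2\mathbb EX/K}$, so $X\le2\mathbb EX+2K\log N$ with probability at least $1-N^{-2}$. Some choice of paths thus satisfies both bounds for all $v$. For this choice, $n_s(S_1\cup S_2)\lesssim1$.
\end{proof}

\begin{proposition}[One enlargement]\label{step}
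Let $S\ni o$ have width $h\le L-r-\sigma$, and let $Z$ have width $L-3r$. Assume that $\dist(S,Z)>r/2$ and $\dist(o,Z)>2r$. There is a set $S'\supseteq S$ of width $h+r+\sigma$, disjoint from $Z$, such that
\[
\max_Su\lesssim b^{-\theta r}\max_{S'}u
\]
for every $u\ge0$ with $u(o)=0$ and $\Pu u\ge0$ on $S'$.
\end{proposition}
\begin{proof}
\emph{Step 1: the set $S'$.} For each $v\in S$, consider the $k$-regular tree of NB walks from $v$, which projects onto $G$. Denote depth in this tree by $|\cdot|$.

Let $Y$ consist of the vertices of depth $r/2$ that lie on entrance walks to $Z$ of length at most $3r$, together with one arbitrary vertex of depth $r/2$. Let $\Gamma$ be the set of their strict ancestors. Then $|Y|,|\Gamma|\lesssim1$, and the projection of $\Gamma\cup Y$ avoids $Z$.

A \emph{side branch} at $y\in\Gamma$ is the subtree of a child of $y$ that is not in $\Gamma\cup Y$. By the definition of $Y$, no vertex of a side branch with depth at most $3r$ projects into $Z$. An \emph{exit} at $y$ is a vertex of such a branch at distance $\sigma$ from $y$. Exits have depth at most $r$, so the arrows from their parents to them project to free arrows.

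Fix $0\le j<r/2$. For all $v\in S$, add to $S$ the projections of the tree paths from the root to the exits at vertices $y$ with $|y|=j$. This is a $(j+\sigma)$-thickening. Lemma \ref{return} adds a safe return path for each arrow that enters such an exit, without increasing the width. For an exit $w$ at $y$, lift its return path to the tree, starting at $w$. Let $\Omega_w$ consist of $y$ and the vertices of the side branch within distance $r-j$ of this lift. Adding the projections of the sets $\Omega_w$ is an $(r-j)$-thickening, so the result has width $h+r+\sigma$.

These projections avoid $Z$. Indeed, a vertex within distance $r$ of the first $r$ steps of the lift has depth at most $3r$, and safety takes care of the others.

Let $S'$ be the union of these sets over $j$, together with the projections of all the sets $\Gamma\cup Y$. It has width $h+r+\sigma$ and avoids $Z$.

\emph{Step 2: the estimate at exits.} Fix $v\in S$, lift $u$ to its tree, and put $U=\max_{S'}u$. Consider any discrete-time walk whose transition probabilities are proportional to weights in $[\mu,1]$. As long as it projects into $S'$, the values of $u$ along it form a submartingale.

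Start at an exit $w$ at $y$. Give weight $1$ to the step towards the end of the lifted return path, and weight $\mu$ to the other $b$ steps. Stop at that end, where $u=0$, or at $y$, or at distance $r-|y|$ from the path. Since $b\mu<1$, the expected number of steps is $O(\ell)$. Each excursion from the path reaches distance $s$ with probability at most $(b\mu)^{s-1}$. As $y$ is at distance $\sigma$ from the path, optional stopping gives
\begin{equation}\label{exit}
u(w)\lesssim(b\mu)^{r-|y|}U+(b\mu)^\sigma u(y).
\end{equation}

\emph{Step 3: a barrier on the tree.} Put $g=\sum_{y\in Y}b^{-\dist(\cdot,y)}$, $p=a+1$ and $f=g^p$. We claim that $\Pu f\le0$ outside $Y$. At a vertex $i\notin Y$, the ratios $t_j=g(j)/g(i)$, $j\sim i$, lie in $[1/b,b]$ and have mean $1$. Let $\Sigma=\sum_j(t_j-1)_+=\sum_j(1-t_j)_+$. By convexity of $t^p$, and since $\mu=b^{1-p}$,
\[
\mu\sum_j(t_j^p-1)_+\le\mu\,\frac{b^p-1}{b-1}\,\Sigma=\frac{1-b^{-p}}{1-b^{-1}}\,\Sigma\le\sum_j(1-t_j^p)_+.
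\]
This proves the claim. Moreover, with $z:=\mu/b=b^{-p}$,
\[
z^{r/2-|y|}\le f(y)\le|Y|^pz^{r/2-|y|}\qquad\text{for }y\in\Gamma\cup Y.
\]

\emph{Step 4: conclusion.} Start at $y'\in\Gamma$, use weights that attain the minimum in $\Pu f$, and stop on $Y$ or at an exit. The values of $f$ form a supermartingale. So the walk visits a given $y\in\Gamma\cup Y$ with probability at most $f(y')/f(y)\lesssim z^{|y|-|y'|}$.

To stop at an exit at $y$, the walk must visit $y$. Optional stopping for $u$ and \eqref{exit} then give
\[
z^{|y'|}u(y')\lesssim z^{r/2}U+\sum_{y\in\Gamma}z^{|y|}\Big[(b\mu)^{r-|y|}U+(b\mu)^\sigma u(y)\Big].
\]
Let $\Lambda=\max_{y\in\Gamma}z^{|y|}u(y)$. Since $z\le b\mu$, we obtain
\[
\Lambda\lesssim\big(z^{r/2}+(b\mu)^r\big)U+(b\mu)^\sigma\Lambda.
\]
The last term can be absorbed, because $(b\mu)^\sigma\le N^{-c}$. Finally $u(v)\le\Lambda$, $z^{r/2}=b^{-(a+1)r/2}$ and $(b\mu)^r=b^{-(a-1)r}$.
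\end{proof}

\subsection{Proof of Theorem \ref{t1}}\label{s36}

Choose $o,o'$ with $\dist(o,o')>L-2$. Their balls of radius $R=\lfloor L/2\rfloor-1$ are disjoint. A walk started at either centre leaves its ball by time $t$ with probability at most $kt/R$. Taking the indicator of one ball as initial datum gives $\tau\ge R/(4k)$. This proves the lower bounds for $a\le1$.

The rest of (i) follows from Theorem \ref{t2}(i) and (R1), with $\rho$ close to $1$. The upper bound in (ii) is Proposition \ref{upper}.

It remains to prove the lower bound for $a>1$. Put
\[
h_j=2r+j(r+\sigma),\qquad D_j=L-h_j-4r,\qquad J=\Big\lfloor\frac{L-6r}{r+\sigma}\Big\rfloor.
\]
Then $J$ is bounded as $N\to\infty$, $D_J\ge0$ and $Jr\ge(1-8\varepsilon)L$. For $0\le j\le J$, we construct increasing sets $A_j$ and $B_j$ of width $h_j$ with $\dist(A_j,B_j)>D_j$. Let $A_0$ and $B_0$ be the balls of radius $2r$ around $o$ and $o'$.

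Given $A_j$ and $B_j$, apply Proposition \ref{step} to $A_j$, with centre $o$ and
\[
Z=\{i:\dist(i,B_j)\le D_j-r/2\}.
\]
This set has width $L-3r$, being a thickening of $B_j$. It is at distance greater than $r/2$ from $A_j\supseteq A_0$, hence at distance greater than $2r$ from $o$. We obtain $A_{j+1}$, with $\dist(A_{j+1},B_j)>D_j-r/2$.

Next apply the proposition to $B_j$, with centre $o'$ and
\[
Z=\{i:\dist(i,A_{j+1})\le D_j-r\}.
\]
This set has width $h_{j+1}+D_j-r\le L-3r$, and it is at distance greater than $r/2$ from $B_j\supseteq B_0$. We obtain $B_{j+1}$, with $\dist(A_{j+1},B_{j+1})>D_j-r\ge D_{j+1}$.

The sets $A=A_J$ and $B=B_J$ are disjoint. Applying the $J$ estimates of Proposition \ref{step} to the barrier $u_A$ gives
\[
\kappa_A\le k\max_{A_0}u_A\lesssim b^{-\theta rJ}\le N^{-\theta(1-8\varepsilon)}.
\]
The same bound holds for $\kappa_B$. Since $\varepsilon$ is arbitrarily small, Lemma \ref{trap} completes the proof. \qed

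\section{Additional results}\label{s4}

\subsection{Long windows}

No level of service below $1$ keeps consensus fast for all windows.

\begin{proposition}\label{long}
For $k\ge3$ and $\mu\in(0,1)$ there are $c,T_1,N_1>0$ with the following property. Every network with maximum degree at most $k$ and $N\ge N_1$ nodes satisfies $\tau(G,T,\mu)\ge N^{cT}$ for all $T\ge T_1$.
\end{proposition}
\begin{proof}
Choose an integer $m$ with $1-1/m\ge\mu$, and cut time into slots of length $T/m$. Take the two balls of radius $R$ from Section \ref{s36}. In each ball, call the distance from the centre the \emph{height}. During slot $n$, switch off the arrows that lead away from the centre and start at a height congruent to $n$ modulo $m$. Set all other weights to $1$. These functions are admissible.

Follow a walk from a centre until it leaves its ball. If it begins a slot at height $h$, it stays below $h+m$ during that slot. If it reaches height $(h-2m)_+$, it stays below $(h-2m)_++m$ for the rest of the slot. This takes at most $3m$ inward jumps, so it happens with probability at least $c$ in each unit of time.

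Thus $\lfloor h/m\rfloor$, observed between slots, is dominated by a chain that goes up by one with probability $p=e^{-cT}$, and otherwise goes down by one or stays at $0$. For large $T$, the probability of leaving the ball within $s$ slots is therefore at most $s(2p)^{\lfloor R/m\rfloor-1}$. While this is below $\frac14$, the solution that starts from the indicator of one ball has diameter greater than $\frac12$.
\end{proof}

\subsection{Nonlinear interactions and flocking}

\begin{corollary}
Let $G$ be $k$-regular and $(\rho,\delta)$-sparse, with $\rho<k/2$ and algebraic connectivity at least $\lambda>0$. Let the $M_{ij}$ be $(T,\mu)$-admissible. Fix $\mu_*\in(\rho/(k-\rho),\mu]$, and let $T_0,\gamma,C$ be the constants of Theorem \ref{t2}(i) for the level $\mu_*$.
\begin{enumerate}
\item[(i)] Let $\dot x_i=\frac1N\sum_{j\sim i}M_{ij}\psi_{ij}(x)(x_j-x_i)$, where the $\psi_{ij}$ are continuous and $0<\underline m\le\psi_{ij}\le\overline m$ along the solution. If $\mu\underline m/\overline m\ge\mu_*$ and $\overline mT/N\le T_0$, then $\D(t)\le CNe^{-\gamma\overline mt/N}\D(0)$.
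\item[(ii)] Let $\dot x_i=v_i$ and $\dot v_i=\sum_{j\sim i}M_{ij}\phi(|x_i-x_j|)(v_j-v_i)$, where $\phi$ is positive, Lipschitz and nonincreasing, with $\phi(0)=1$. Let $\D_X,\D_V$ be the diameters in position and velocity. Assume that $T\le T_0$ and that, for some $R$,
\[
\mu\phi(R)\ge\mu_*,\qquad\D_X(0)+\gamma^{-1}\big(1+\log(CN)\big)\D_V(0)<R.
\]
Then $\D_X(t)<R$ and $\D_V(t)\le CNe^{-\gamma t}\D_V(0)$ for all $t\ge0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), use the time $\overline mt/N$ and the weights $M_{ij}\psi_{ij}/\overline m$.

For (ii), the weights $M_{ij}\max\{\phi(|x_i-x_j|),\phi(R)\}$ are $(T,\mu_*)$-admissible. The velocities solve \eqref{sys} with these weights as long as $\D_X\le R$. During that time, $\D_X$ grows by at most
\[
\D_V(0)\int_0^\infty\min\{1,CNe^{-\gamma t}\}\,dt=\gamma^{-1}\big(1+\log(CN)\big)\D_V(0).
\]
Hence it never reaches $R$.
\end{proof}

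\section{Examples and comparison with the literature}\label{s5}

\begin{example}[Three links per agent]
Take $k=3$ and let $T\to0$ as $N\to\infty$. On a random network, consensus takes logarithmic time for each fixed $\mu>\frac12$. For $\mu=\frac14$, $\frac18$ and $\frac1{32}$, the worst case takes $N^{1+o(1)}$, $N^{2+o(1)}$ and $N^{3+o(1)}$ respectively.

These lower bounds also hold for links that are either on or off. Replace each constant weight $\mu$ in Lemma \ref{trap} by an on--off signal of mean $\mu$ and period $T/n$. As $n\to\infty$, the solutions converge uniformly on bounded intervals.
\end{example}

\begin{example}[Reciprocal failures]
Let $G$ be $k$-regular with algebraic connectivity $\lambda$, and let $M_{ij}=M_{ji}$. For $T\le1/(4k)$, the matrix $I+T\bar Q$ contracts zero-sum vectors in $\ell^2$ by the factor $1-T\mu\lambda$. By Lemma \ref{window}, \eqref{fast} then holds for every $\mu>0$ and small $T$. The slowdown in Theorem \ref{t1} is thus caused by links that fail in one direction only.
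\end{example}

\subsection{Comparison with the literature}

Two types of rates for consensus with lack of connection are relevant here. The first type assumes symmetric or balanced weights, or a scrambling condition \cite{CSML,BS}. The second type allows general directed failures and is exponential in the length of the graph \cite{ABR,CCP}. The theorem of \cite{ABR} covers every rooted graph and permits arbitrary additional connections, whereas we assume that agents only communicate along $G$. Under this assumption, Theorem \ref{t1} identifies the true growth exponent on random regular networks. Theorem \ref{t2}(i) gives a criterion in terms of the algebraic connectivity that needs no balance of the failures.

The closest work is by Olesker-Taylor, Sauerwald and Sylvester \cite{OSS}, in the line of the biased random walks of \cite{ABKLP}. They consider time-independent reversible walks on a $k$-regular graph whose adjacent edge weights differ by a factor of at most $\beta$, and ask how mixing depends on $\beta$. They prove an explicit lower bound on the spectral gap for $\beta\le1+\lambda/(32k)$. They also construct weights whose gap is at most $\beta^2(k/\beta)^{\lfloor D/2\rfloor-1}$, where $D$ is the graph diameter. The idea of attracting the walk to two distant centres is theirs, and Theorem \ref{t2}(ii) refines it by averaging over the centres.

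Dividing the weights at each node by the largest one turns their walks into systems \eqref{sys} with $\mu=1/\beta$, and changes the gap by a factor of at most $k$. For fixed $k$, our results thus extend their positive range to $\beta<(k+\lambda)/(k-\lambda)$, and to $\beta<k-1$ on random regular graphs. Our upper bounds also cover time-dependent and non-reversible weights. The weights that attain the exponent $\theta$ are not claimed to be reversible.

Several ideas in Section \ref{s3} have earlier sources. Doron, Moshkovitz, Oh and Zuckerman \cite{DMOZ} used $\ell^q$ norms with $q$ near $1$ to show that adversarial walks on lossless expanders gain entropy. The function $m_\pi$ is a dual form of the Lov\'asz--Simonovits curve \cite{LoS}. Estimate \eqref{LY} is of Lasota--Yorke type \cite{LY}, and the combination of two norms after it follows the idea of \cite{HM}.

\section{Conclusions}\label{s6}

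For short windows, the critical level of service for fast consensus on random $k$-regular networks is $1/(k-1)$, and no network of maximum degree $k$ has a lower one. Below this level we found the exact exponent of the worst-case consensus time on random regular networks. It is given by the shortest-path estimate exactly when $\mu\le(k-1)^{-3}$.

Two questions remain open. We do not know whether a specially designed network has a smaller exponent than a random one when $\mu<(k-1)^{-2}$. Theorem \ref{t2}(ii) limits the possible gain to $\frac12$. We also do not know the critical level for a window of intermediate length. It tends to $1/(k-1)$ as $T\to0$ and, by Proposition \ref{long}, to $1$ as $T\to\infty$.

\end{document}
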